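# The List Size That Makes Successive Cancellation List Decoding Exactly Maximum-Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the smallest list size, among powers of two, for which successive cancellation list (SCL) decoding of an $(N,K)$ binary linear code is exactly maximum-likelihood (ML). Over the binary erasure channel (BEC), it can be computed in polynomial time by matroid intersection. If the code is transitive or has a monotone information set, it equals $2^\kappa$, where $\kappa$ counts the information bits among the first $N-K$ inputs. This covers polar and Reed–Muller (RM) codes with any linear dynamic frozen bits. Over the binary-input additive white Gaussian noise channel, every code with static frozen bits attains the known mixing-factor bound under the max-log path metric. Under the standard path metric, a code of minimum distance $d_{\min}$ needs more than $2^{K-2N/d_{\min}}$ paths, and RM$(r,n)$ with $1\le r<n$ needs $2^{K-\Theta(2^{r/2})}$.

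Moreover, on any binary memoryless symmetric channel with capacity in $(0,1)$, every capacity-achieving sequence of linear codes needs $2^{\Omega(N)}$ paths for exact ML decoding. For the BEC, we find the smallest possible exponent and show that polar codes attain it.

## I. Introduction

Successive cancellation list (SCL) decoding [1], [2] interpolates between the successive cancellation decoder of polar codes [3] and exhaustive search. With dynamic frozen bits [4], it applies to any binary linear code of length $N=2^n$. This work addresses the question: "At which list size does SCL decoding become maximum-likelihood (ML) decoding?"

The known answers are mostly upper bounds. The *mixing factor* $\mu$ is the number of information bits that precede the last frozen bit. Hashemi *et al.* [5] showed that $2^\mu$ paths suffice over the binary erasure channel (BEC). Fazeli, Vardy and Yao [6] extended this to binary memoryless symmetric (BMS) channels, for a decoder that is modified after the last frozen bit (see also [7]). Coşkun and Pfister [8, Lemma 1] sharpened the BEC bound for high rates. They noted that it still gives $2^{49}$ for the $(128,64)$ Reed–Muller (RM) code.

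The entropy bounds of [8] also give lower estimates, and they are now used for code design [9]. Ivanov and Urbanke [10] showed that highly symmetric codes, such as RM codes, need exponentially large lists. These arguments concern typical channel outputs. They do not match the upper bounds above, and they give no exponential bound for a polar code on its design channel.

We close this gap in the main cases. For the BEC, we give the exact list size of every linear code, with a closed form for transitive codes and for monotone information sets. For the $(128,64)$ RM code, the answer is $2^{22}$.

Over the binary-input additive white Gaussian noise (BIAWGN) channel, we show that $2^\mu$ cannot be lowered for any code with static frozen bits. The unmodified decoder with the standard path metric can need far more: it must keep over $2^{K-2N/d_{\min}}$ paths. For RM codes, we determine the saving over exhaustive search up to a constant factor in the exponent.

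Finally, we prove that no capacity-achieving sequence of linear codes avoids an exponential list, on any BMS channel with capacity in $(0,1)$. All of these results are about *exact* ML decoding. The outputs that force a large list may be very rare, so there is no conflict with the near-ML performance observed at small list sizes.

Section II fixes the notation. Sections III, IV and V treat the BEC, the BIAWGN channel and capacity-achieving sequences, respectively. Section VI gives examples, and Section VII concludes.

## II. Background

Indices start at zero, and $[m]\triangleq\{0,\dots,m-1\}$. We write $j\preceq i$ if every one in the binary expansion of $j$ also occurs in that of $i$. Throughout, $\mathcal C$ is a binary linear code with length $N=2^n$, dimension $K\ge1$, rate $R=K/N$ and minimum distance $d_{\min}$.

### A. Linear Codes as Polar Codes

Let $\boldsymbol G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$. We omit the bit reversal, which only relabels the channel outputs. Row $g_i$ of $\boldsymbol G$ has support $\{j:j\preceq i\}$. If $x=u\boldsymbol G$, then
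$$x_j=\sum_{i\succeq j}u_i,\qquad u_i=\sum_{j\succeq i}x_j. \tag{1}$$

The *leading index* of $x\neq0$ is the smallest $i$ with $u_i=1$. A subspace of dimension $k$ has exactly $k$ leading indices. Those of $\mathcal C$ form its *information set* $\mathcal A$, and $\mathcal F\triangleq[N]\setminus\mathcal A$ is its frozen set. On $\mathcal C$, each frozen bit is a linear function of the earlier information bits [4]. The frozen bits are *static* if all these functions are zero.

Define
$$a_m\triangleq|\mathcal A\cap[m]|,\qquad f_m\triangleq|\mathcal F\setminus[m]|,\qquad \kappa\triangleq a_{N-K}.$$
Since $a_m-f_m=m-(N-K)$, we have $\kappa=f_{N-K}=\max_m\min\{a_m,f_m\}$.

The set $\mathcal A$ is *monotone* if $i\in\mathcal A$ and $i\preceq j$ imply $j\in\mathcal A$. This holds for RM codes and for polar codes defined by a reliability threshold [11]. It therefore also holds for dynamic RM codes [12] and for polarization-adjusted convolutional (PAC) codes [13] with either rate profile.

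Let $\mathcal T_k$ be the span of the last $k$ rows of $\boldsymbol G$. Its information set is monotone. If $k$ is a power of two, then $\mathcal T_k$ consists of the words that are constant on each residue class modulo $k$.

### B. Successive Cancellation List Decoding

A *path* at stage $m$ is the prefix $(u_0,\dots,u_{m-1})$ of a codeword $c$. We identify it with the coset $c+\mathcal T_{N-m}$. There are $2^{a_m}$ paths at stage $m$.

The standard metric of a path, called the *sum metric* below, is the sum of the likelihoods of all words in the coset [2], [8]. The *max-log metric* is their maximum. At each stage, the decoder extends the paths on its list in all possible ways and keeps the $L$ with the largest metrics. After stage $N$, it outputs the best path. Ties are broken by a rule that does not depend on the channel output.

We take $L=2^\ell$ for an integer $\ell\ge0$. The decoder *is ML* if it outputs a most likely codeword with probability one. Over the BIAWGN channel, the smallest such $\ell$ is denoted by $\ell_{\rm sum}$ or $\ell_{\max}$, according to the metric.

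For the BEC, we follow the convention of [8]. The decoder keeps all paths that are compatible with the channel output and gives up if there are more than $L$. It is ML if it succeeds for every *correctable* erasure set $\mathcal E$, meaning one that supports no nonzero codeword. The number of compatible paths at stage $m$ is a power of two, written $2^{d_m(\mathcal E)}$. The smallest list size is thus $2^{\ell_{\rm BEC}}$, where
$$\ell_{\rm BEC}\triangleq\max_m\ \max_{\mathcal E\text{ correctable}}d_m(\mathcal E).$$
In this notation, the bound of [8, Lemma 1] reads
$$\ell_{\rm BEC}\le\min\{N-K-\min\mathcal A,\ \mu\}. \tag{2}$$

### C. Two Combinatorial Tools

For a linear code $\mathcal V$ and $\mathcal E\subseteq[N]$, let $\mathcal V_{\mathcal E}$ be the subcode supported in $\mathcal E$. Let $\rho_{\mathcal V}(\mathcal B)$ be the dimension of the projection of $\mathcal V$ onto $\mathcal B$, so that
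$$\dim\mathcal V_{\mathcal E}=\dim\mathcal V-\rho_{\mathcal V}(\mathcal E^c).$$
A set $\mathcal B$ is *independent* for $\mathcal V$ if $\rho_{\mathcal V}(\mathcal B)=|\mathcal B|$. It is a *basis* if, in addition, $|\mathcal B|=\dim\mathcal V$.

Edmonds' matroid intersection theorem [14] states that a largest set independent for both $\mathcal V$ and $\mathcal V'$ has size
$$\min_{\mathcal E\subseteq[N]}\{\rho_{\mathcal V}(\mathcal E^c)+\rho_{\mathcal V'}(\mathcal E)\}, \tag{3}$$
and such a set can be found in polynomial time.

The Harris–Kleitman inequality [15] states that $|\mathcal A\cap\Phi|\le|\mathcal A||\Phi|/N$ whenever $\mathcal A$ is monotone and $\Phi\subseteq[N]$ is closed downwards under $\preceq$.

## III. The Binary Erasure Channel

### A. General Linear Codes

**Theorem 1.** *Let $\nu_m$ be the largest size of a set that is independent for both $\mathcal C$ and $\mathcal T_{N-m}$. Then*
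$$\max_{\mathcal E\ \mathrm{correctable}}d_m(\mathcal E)=a_m-K+\nu_m\le\min\{a_m,f_m\}. \tag{4}$$
*Hence $\ell_{\rm BEC}\le\kappa$, and $\ell_{\rm BEC}$ can be computed in polynomial time.*

*Proof.* Let $\mathcal T=\mathcal T_{N-m}$ and $\mathcal B=\mathcal E^c$. By linearity, assume that the zero word is sent. The compatible paths are the cosets of $\mathcal T$ that meet $(\mathcal C+\mathcal T)_{\mathcal E}$. Since $\dim(\mathcal C+\mathcal T)-\dim\mathcal T=a_m$, we get
$$d_m(\mathcal E)=\dim(\mathcal C+\mathcal T)_{\mathcal E}-\dim\mathcal T_{\mathcal E}=a_m-\rho_{\mathcal C+\mathcal T}(\mathcal B)+\rho_{\mathcal T}(\mathcal B).$$

The set $\mathcal E$ is correctable if and only if $\mathcal B$ contains a basis for $\mathcal C$. Adding erasures removes no compatible path, so we may assume that $\mathcal B$ is a basis. Then $\rho_{\mathcal C+\mathcal T}(\mathcal B)=K$, and
$$d_m(\mathcal E)=a_m-K+\rho_{\mathcal T}(\mathcal B). \tag{5}$$

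Every set independent for $\mathcal C$ extends to a basis. The maximum of $\rho_{\mathcal T}(\mathcal B)$ over all bases is therefore $\nu_m$. The inequality in (4) follows from $\nu_m\le\min\{K,N-m\}$. ∎

### B. Monotone and Transitive Codes

The tightness of $\ell_{\rm BEC}\le\kappa$ is controlled by
$$\Delta(\mathcal C)\triangleq\max_{\mathcal E\subseteq[N]}\{\dim\mathcal C_{\mathcal E}-R|\mathcal E|\}\ge0.$$

**Lemma 1.** *If $\mathcal A$ is monotone, or if the permutation group of $\mathcal C$ is transitive, then $\Delta(\mathcal C)=0$. For any code and any monotone set $\mathcal A'$,*
$$\Delta(\mathcal C)\le\max\{|\mathcal A\setminus\mathcal A'|,\,|\mathcal A'\setminus\mathcal A|\}.$$

*Proof.* Let $\Phi(\mathcal E)$ be the set of leading indices of all nonzero words supported in $\mathcal E$. Then $|\Phi(\mathcal E)|=|\mathcal E|$ and $\dim\mathcal C_{\mathcal E}\le|\mathcal A\cap\Phi(\mathcal E)|$.

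We first check that $\Phi(\mathcal E)$ is closed downwards, which is a form of a familiar property of standard monomials. Let $x$ be supported in $\mathcal E$ with leading index $i$, and let $2^s\preceq i$. Set to zero all coordinates $j\succeq2^s$. This linear map keeps the support inside $\mathcal E$. It sends $g_l$ to $g_{l-2^s}$ if $l\succeq2^s$, and it fixes $g_l$ otherwise. So $g_i$ goes to $g_{i-2^s}$, while each $g_l$ with $l>i$ goes to a row of index larger than $i-2^s$. Thus $i-2^s\in\Phi(\mathcal E)$.

Put $\tau=|\mathcal E|/N$. The Harris–Kleitman inequality gives $\sum_{i\in\mathcal A'}(\mathbb 1_{\Phi(\mathcal E)}(i)-\tau)\le0$. Hence
$$\dim\mathcal C_{\mathcal E}-R|\mathcal E|\le\sum_{i\in\mathcal A}\big(\mathbb 1_{\Phi(\mathcal E)}(i)-\tau\big)\le(1-\tau)|\mathcal A\setminus\mathcal A'|+\tau|\mathcal A'\setminus\mathcal A|. \tag{6}$$
This proves both claims about monotone sets.

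For a transitive code, fix a basis $\mathcal B$. Every automorphism $\pi$ gives $\dim\mathcal C_{\mathcal E}\le|\mathcal E\cap\pi(\mathcal B)|$. The average of the right-hand side over $\pi$ is $R|\mathcal E|$. ∎

**Theorem 2.** *Every linear code satisfies $\kappa-\Delta(\mathcal C)\le\ell_{\rm BEC}\le\kappa$. If $\mathcal A$ is monotone or $\mathcal C$ is transitive, then*
$$\ell_{\rm BEC}=\kappa,$$
*and a single correctable set $\mathcal E$ has $d_m(\mathcal E)=\min\{a_m,f_m\}$ at every stage $m$.*

*Proof.* Lemma 1 applied to $\mathcal T_K$ gives
$$\rho_{\mathcal T_K}(\mathcal E)=K-\dim(\mathcal T_K)_{\mathcal E^c}\ge R|\mathcal E|.$$
By definition, $\rho_{\mathcal C}(\mathcal E^c)\ge K-R|\mathcal E|-\Delta(\mathcal C)$. So (3) yields $\nu_{N-K}\ge K-\Delta(\mathcal C)$, and the first claim follows from (4).

If $\Delta(\mathcal C)=0$, then $\mathcal C$ and $\mathcal T_K$ have a common basis $\mathcal B$. The codes $\mathcal T_k$ are nested, so $\rho_{\mathcal T_k}(\mathcal B)=\min\{k,K\}$ for every $k$. Substituting this in (5) completes the proof. ∎

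**Remark 1.** For this erasure set, every information bit before stage $N-K$ doubles the list, and every later frozen bit halves it. Once $\mathcal A$ is monotone, no choice of linear dynamic frozen bits changes the worst case. If $c$ CRC bits are imposed on a code with a monotone information set, Lemma 1 gives $\kappa-c\le\ell_{\rm BEC}\le\kappa$ for the resulting subcode.

## IV. The Binary-Input Additive White Gaussian Noise Channel

Let $\lambda_j$ be the channel log-likelihood ratios and $t_j\triangleq\tanh(\lambda_j/2)$. The likelihood of $x$ is proportional to $\exp(-\sum_j\lambda_jx_j)$, and also to $\prod_j(1+(-1)^{x_j}t_j)$. Expanding the product shows that the sum metric of $c+\mathcal T$ is proportional to
$$\sum_{w\in\mathcal T^\perp}(-1)^{\langle w,c\rangle}\prod_{j:w_j=1}t_j. \tag{7}$$

At every signal-to-noise ratio, $t$ has a positive density on $(-1,1)^N$. To show that a decoder is not ML, it is therefore enough to find one $t\in[-1,1]^N$ at which strict inequalities between metrics and between likelihoods force a non-ML output. By continuity, these inequalities then hold with positive probability.

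### A. Tightness of the Mixing Factor

**Theorem 3.** *For every code with static frozen bits, $\ell_{\max}=\mu$ and $\ell_{\rm sum}\ge\mu$.*

*Proof.* The bound $\ell_{\max}\le\mu$ is essentially the argument of [6]. With $2^\mu$ paths, nothing is pruned up to the last frozen bit. From then on, each path consists of codewords only, so the path of the ML codeword has the largest max-log metric.

Now let $\ell<\mu$. Let $i$ be the $(\ell+1)$-th information index, and let $f>i$ be a frozen index. Choose
$$\lambda_j=0\ \ (j<i),\qquad\lambda_j=2\ \ (i\le j<N-1),\qquad\lambda_{N-1}=-1.$$
The first pruning occurs at stage $i+1$, where there are $2L$ paths. By (1), $(x_j)_{j\ge i}$ is a bijective function of $(u_j)_{j\ge i}$. The metric of a path therefore depends only on $u_i$.

Both metrics strictly prefer $u_i=1$. Indeed, the sum metric is proportional to $1+(-1)^{u_i}\prod_{j\succeq i}t_j$, and the product is negative. The minimum of $\sum_j\lambda_jx_j$ over the coset is $-1$ if $u_i=1$ and $0$ if $u_i=0$. So all $L$ survivors have $u_i=1$.

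Let $c$ be a codeword with $u_i=1$. It has a one at some position $j\ge i$. Position $N-1$ cannot be the only such position, because (1) would then give $u_f=1$. Hence $\sum_j\lambda_jc_j\ge1$, and $c$ is strictly less likely than the zero word. ∎

The loss occurs before the last frozen bit. The lower bound $\mu$ thus holds however the surviving paths are completed, and in particular for the nearest-coset completion of [6].

### B. The Sum Metric for General Linear Codes

Under the sum metric, weak observations typically enter (7) only through products. One still weaker observation can outweigh them all if it is placed next to reliable ones.

Fix $j_0\in\mathcal J\subseteq\mathcal Z\subseteq[N]$. Let $e$ be the word on $\mathcal J$ whose only one is at $j_0$. Call a path *misleading* if its coset contains a word that equals $e$ on $\mathcal J$. For small $\eta>0$, set
$$t_j=\begin{cases}-\eta^3&j=j_0\\ 1&j\in\mathcal J\setminus\{j_0\}\\ \eta^4&j\in\mathcal Z\setminus\mathcal J\\ \eta^2&j\notin\mathcal Z.\end{cases} \tag{8}$$

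**Lemma 2.** *Let $\mathcal T=\mathcal T_{N-m}$, and assume that*

*(a) no word of $\mathcal C_{\mathcal Z}$ equals $e$ on $\mathcal J$;*

*(b) no word of $\mathcal T$ equals $e$ on $\mathcal J$;*

*(c) the indicator of $\mathcal Z^c$ belongs to $\mathcal T$.*

*Then, for all sufficiently small $\eta$, the zero word is the unique ML codeword for (8). At stage $m$, the zero path is not misleading, and every misleading path has a strictly larger sum metric than every path that is not misleading.*

*Proof.* Let $c\ne0$ be a codeword. If $c_{j_0}=0$, it is less likely than zero, since $t_j>0$ for all $j\neq j_0$. If it has a one in $\mathcal J\setminus\{j_0\}$, its likelihood vanishes. Otherwise, it equals $e$ on $\mathcal J$ and, by (a), has a one outside $\mathcal Z$. Its likelihood relative to zero is then at most
$$\frac{1+\eta^3}{1-\eta^3}\cdot\frac{1-\eta^2}{1+\eta^2}<1.$$

By (c), each $w\in\mathcal T^\perp$ has even weight outside $\mathcal Z$. So every $w$ that is not supported in $\mathcal J$ contributes $O(\eta^4)$ to (7). The remaining terms add up to
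$$\frac1{|\mathcal T|}\sum_{x\in c+\mathcal T}\ \prod_{j\in\mathcal J}\big(1+(-1)^{x_j}t_j\big).$$
Only words that equal $0$ or $e$ on $\mathcal J$ contribute here. By (b), no coset contains both kinds. The number of words in a coset with a given restriction to $\mathcal J$ is either zero or $|\mathcal T_{\mathcal J^c}|$.

Up to a common positive factor, misleading paths therefore have metric $1+\eta^3+O(\eta^4)$, and all other paths have metric at most $1-\eta^3+O(\eta^4)$. By (b), the zero path is among the latter. ∎

**Theorem 4.** *Every linear code satisfies $\ell_{\rm sum}>K-2N/d_{\min}$.*

*Proof.* The claim is trivial for $d_{\min}=1$, so let $d_{\min}\ge2$.

If $\mathcal C\subseteq\mathcal T_{N/2}$, then $\mathcal C=\{(c,c):c\in\mathcal C'\}$ for a code $\mathcal C'$ of length $N/2$. The decoder acts on $\mathcal C$ as it acts on $\mathcal C'$ with inputs $\lambda_j+\lambda_{j+N/2}$. Both $K$ and $N/d_{\min}$ are unchanged. By induction on the length, we may assume that $\mathcal C\not\subseteq\mathcal T_{N/2}$.

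Let $k$ be the smallest power of two with $k\ge N/d_{\min}$. Then $k\le N/2$ and $a_{N-k}\ge K-k>K-2N/d_{\min}$. It suffices to show that no $\ell<a_{N-k}$ is ML.

Let $i$ be the $(\ell+1)$-th information index. The first pruning occurs at stage $m=i+1\le N-k$, with $2L$ paths. Put $\mathcal T=\mathcal T_{N-m}$. We choose $j_0,\mathcal J,\mathcal Z$ so that Lemma 2 applies and half of these paths are misleading. They then fill the list, and the ML codeword is lost.

*Case 1: $m\le N/2$.* Take $\mathcal J=\mathcal Z=\{j:j\succeq i\}$ and $j_0=i$. Condition (a) holds because $d_{\min}\ge2$. Since $i<N/2$, the set $\mathcal Z$ is a union of residue classes modulo $N/2$. As $\mathcal T_{N/2}\subseteq\mathcal T$, this gives (c).

By (1), words of $\mathcal T$ have even weight on $\mathcal J$, which gives (b). The $|\mathcal J|-1$ rows $g_l$ with $l\in\mathcal J\setminus\{i\}$ belong to $\mathcal T$ and, by triangularity, are linearly independent on $\mathcal J$. So $\mathcal T$ projects onto the whole even-weight code on $\mathcal J$. The misleading paths are exactly those with $u_i=1$.

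*Case 2: $m>N/2$.* Choose $j_0<N/2$ such that $c_{j_0}+c_{j_0+N/2}$ is not identically zero on $\mathcal C$. Take $\mathcal J=\{j_0,j_0+N/2\}$, and let $\mathcal Z$ be the residue class of $j_0$ modulo $k$.

A word violating (a) would have weight at most $N/k-1<d_{\min}$. Conditions (b) and (c) follow from $\mathcal T_k\subseteq\mathcal T\subseteq\mathcal T_{N/2}$. The projection of $\mathcal T$ onto $\mathcal J$ is $\{00,11\}$. So the misleading paths are those with $c_{j_0}\ne c_{j_0+N/2}$, which is half of all paths. ∎

For codes of rate bounded away from zero and growing minimum distance, the standard decoder thus needs $2^{K(1-o(1))}$ paths.

### C. The Sum Metric for Reed–Muller Codes

For RM codes, the order of $K-\ell_{\rm sum}$ can be determined. One direction uses the following lemma, which is proved in the appendix.

**Lemma 3.** *Let $q\ge1$ be an integer, and let $\mathcal V$ be a linear code of dual distance at least $16q+2$. Let $S(x)=\sum_j\beta_j(-1)^{x_j}$ with real coefficients $\beta_j$. If $X$ is uniform on a linear code containing $\mathcal V$, then*
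$$\Pr\Big(S(X)>\max_{x\in\mathcal V}S(x)\Big)\le2^{-q}.$$

**Theorem 5.** *For $\mathcal C=\mathrm{RM}(r,n)$ with $1\le r<n$,*
$$2^{r/2-3}\le K-\ell_{\rm sum}\le3\cdot2^{r/2}-2.$$

*Proof.* For $0\le v\le r$, put $k=2^v$ and $D=2^{r+1-v}$. Then $\mathcal T_k\subseteq\mathcal C$, so $a_{N-k}=K-k$. A residue class modulo $k$ is a subcube of dimension $n-v$. The codewords supported in it form a copy of RM$(r-v,n-v)$. This code has dual distance $D$, and its words have even weight on every subcube of size $D$.

*Necessary list size.* Let $v=\lceil r/2\rceil$, so that $k+D\le3\cdot2^{r/2}$. We show that
$$\ell_{\rm sum}\ge K-k-D+2. \tag{9}$$
Values $\ell<a_{N/2}$ are excluded by Case 1 above. So let $a_{N/2}\le\ell\le K-k-D+1$. Nothing is pruned up to stage $N/2$.

Let $\mathcal Z$ be the multiples of $k$, let $\mathcal J\subseteq\mathcal Z$ be the multiples of $N/D$, and let $j_0=0$. Condition (a) holds because $e$ has odd weight. Since $\{0,N/2\}\subseteq\mathcal J$, conditions (b) and (c) hold for all $N/2\le m\le N-k$. Choose $\eta$ small enough for all these stages.

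Suppose that the zero path survives stage $N-k$. The parent of a misleading path is misleading, and misleading paths outrank the zero path at these stages. By induction, every misleading path is on the list at stage $N-k$.

The subcube $\mathcal J$ has dimension $r+1-v\le r$, so $\mathcal C$ projects onto all $2^D$ words on $\mathcal J$. The code $\mathcal T_k$ projects onto the two constant words. Hence there are $2^{K-k-D+1}\ge L$ misleading paths at stage $N-k$. This leaves no room for the zero path, which proves (9).

*Sufficient list size.* With $L=2^{K-1}$, pruning occurs only at the last stage, where the metrics are codeword likelihoods. So $K-\ell_{\rm sum}\ge1$, which settles $r\le4$.

For $r\ge5$, take instead $v=\lfloor(r-5)/2\rfloor$. Then $k\ge2^{r/2-3}$ and $D\ge64k$. We show that $L=2^{K-k}$ is ML. Metrics of distinct paths are distinct analytic functions of $\lambda$, so ties have probability zero. By linearity, assume that zero is the ML codeword.

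For $b\in[k]$, define
$$S_b(x)=\tfrac12\sum_{j\equiv b\ (\mathrm{mod}\ k)}\lambda_j(-1)^{x_j}.$$
The likelihood of $x$ is proportional to $\exp\sum_bS_b(x)$. So zero maximizes $S_b$ among the codewords supported in class $b$.

Apply Lemma 3 with $q=3k$ to the projection of $\mathcal C$ onto each class. Adding the all-one codeword negates $S_b$. A union bound now shows that all but a fraction $2k2^{-3k}<2^{-k}$ of the codewords $c$ satisfy
$$|S_b(c)|\le S_b(0)\quad\text{for all }b\in[k]. \tag{10}$$

Pruning occurs only at stages $m>N-k$. There, the words of $\mathcal T_{N-m}$ are constant on each class, so they define a code $\bar{\mathcal T}$ of length $k$. As in (7), the metric of $c+\mathcal T_{N-m}$ is proportional to
$$\sum_{w\in\bar{\mathcal T}^\perp}\ \prod_{b:w_b=1}\sinh S_b(c)\prod_{b:w_b=0}\cosh S_b(c).$$
Under (10), each term is at most the corresponding term for $c=0$. Hence fewer than $2^{K-k}$ paths outrank the zero path, and it is never pruned. ∎

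**Remark 2.** The two metrics can differ drastically. The single parity-check code RM$(n-1,n)$ has $\mu=0$, so one path suffices under the max-log metric. Under the sum metric, it needs $2^{N-\Theta(\sqrt N)}$ paths. The modification made in [6] is therefore essential.

## V. Capacity-Achieving Sequences

Let $P_e$ be the probability that a uniformly chosen transmitted codeword is not the unique most likely codeword. A sequence of codes *achieves capacity* on $W$ if $N\to\infty$, $R\to I(W)$ and $P_e\to0$.

### A. The Binary Erasure Channel

Let $0<\epsilon<1$, and let $\epsilon_i$ be the erasure probability of the $i$-th synthetic channel of BEC$(\epsilon)$. Define
$$\vartheta(\epsilon)\triangleq\lim_{N\to\infty}\frac1N\sum_{i\ge\epsilon N}\epsilon_i.$$
The average of $\epsilon_i$ over a dyadic interval of fixed relative position and length does not depend on $N$. Approximating $\epsilon$ by dyadic rationals shows that the limit exists. The last interval of relative length $2^{-s}$ has average $\epsilon^{2^s}$. Hence $\vartheta(\epsilon)>0$ and $\vartheta(1/2)=1/8$.

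**Theorem 6.** *Every sequence of linear codes that achieves capacity on $\mathrm{BEC}(\epsilon)$ satisfies*
$$\liminf_{N\to\infty}\ \ell_{\rm BEC}/N\ge\vartheta(\epsilon).$$
*For polar codes with $R\to1-\epsilon$ and $\sum_{i\in\mathcal A}\epsilon_i\to0$, the ratio converges to $\vartheta(\epsilon)$.*

*Proof.* Let $\mathcal E$ be the random erasure set. The $i$-th synthetic channel erases exactly when $i\in\Phi(\mathcal E)$. So $\dim(\mathcal T_K)_{\mathcal E}$ has mean $\sum_{i\ge N-K}\epsilon_i$.

The subspace $\mathcal C\cap\mathcal T_K$ has codimension $\kappa$ in $\mathcal T_K$. If $\mathcal E$ is correctable, this subspace meets $(\mathcal T_K)_{\mathcal E}$ trivially, so $\dim(\mathcal T_K)_{\mathcal E}\le\kappa$. Taking expectations gives
$$\kappa\ge\sum_{i\ge N-K}\epsilon_i-KP_e.$$

Next, fix $\mathcal S\subseteq[N]$. If $\mathcal E$ is correctable, then $\dim\mathcal C_{\mathcal S}\le|\mathcal S\setminus\mathcal E|$. Taking expectations gives $\dim\mathcal C_{\mathcal S}\le(1-\epsilon)|\mathcal S|+KP_e$. Thus
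$$\Delta(\mathcal C)\le N|1-\epsilon-R|+KP_e=o(N),$$
and Theorem 2 yields the lower bound.

For polar codes, we use
$$\ell_{\rm BEC}\le f_{N-K}\le\sum_{i\ge N-K}\epsilon_i+\sum_{i\in\mathcal F}(1-\epsilon_i).$$
The last sum equals $N(1-\epsilon)-K+\sum_{i\in\mathcal A}\epsilon_i=o(N)$. ∎

### B. Other Symmetric Channels

A BMS channel $W$ is equivalent to one with output $(P,X\oplus\xi)$. Here $(P,\xi)$ is independent of the input, $P\in[0,1/2]$, and $\xi$ is Bernoulli$(P)$ given $P$. Let $P'$ be an independent copy of $P$, let $h_2$ be the binary entropy function, and define
$$\delta(W)\triangleq\tfrac12\,\mathbb E\Big[h_2\big(\min\{\tfrac12,\,P+P'-PP'\}\big)-h_2(P+P'-2PP')\Big].$$
The integrand is nonnegative, and it is positive when $P,P'\in(0,1/2)$. So $\delta(W)>0$ unless $W$ is an erasure channel.

The next proof removes some of the channel errors. This can only help an ML decoder, but it degrades the first half of SCL decoding. Such helpful changes are borrowed from semirandom models [16]. Comparing a rate with a capacity at stage $N/2$ follows [8], [10].

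**Theorem 7.** *Let $W$ be a BMS channel that is not an erasure channel. If SCL decoding of $\mathcal C$ with list size $2^\ell$ is ML under either metric, then*
$$\ell\ge N\big(\delta(W)-(I(W)-R)-P_e\big)-2.$$

*Proof.* Pair each position $j<N/2$ with $j'=j+N/2$. Whenever both positions are in error, correct the first with a probability that depends only on $(P_j,P_{j'})$, independently across pairs. Choose this probability so that the conditional probability of $\xi_j\ne\xi_{j'}$ rises from $P_j+P_{j'}-2P_jP_{j'}$ to $\min\{1/2,P_j+P_{j'}-P_jP_{j'}\}$.

Correcting an error does not increase the likelihood of any codeword relative to the transmitted one. Moreover, the law of the modified output is absolutely continuous with respect to the original law. So the decoder, run on the modified output, succeeds with probability at least $1-P_e$.

The correct path at stage $N/2$ is equivalent to $V=(X_j\oplus X_{j'})_{j<N/2}$. This vector is uniform on $2^a$ values, where $a=a_{N/2}$. Up to that stage, every path is a union of cosets of $\mathcal T_{N/2}$. Both metrics therefore depend on the output only through the triples
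$$(P_j,\ P_{j'},\ V_j\oplus\xi_j\oplus\xi_{j'}).$$

Let $W^-$ and $W^+$ be the two polar transforms of $W$ [3]. After the modification, the triples are the outputs of a memoryless channel with input $V$ and capacity $I(W^-)-2\delta(W)$. Fano's inequality for lists gives
$$a\le\tfrac N2\big(I(W^-)-2\delta(W)\big)+1+\ell+aP_e.$$

Now consider the original channel and condition on $V$. The codeword is uniform on $2^{K-a}$ values, and each pair carries one bit through two copies of $W$. Fano's inequality gives
$$K-a\le\tfrac N2I(W^+)+1+(K-a)P_e.$$
Add the two bounds and use $I(W^-)+I(W^+)=2I(W)$. ∎

Theorems 6 and 7 together give the following.

**Corollary 1.** *On any BMS channel with $0<I(W)<1$, every capacity-achieving sequence of linear codes needs list size $2^{\Omega(N)}$ for SCL decoding to be ML, under either metric.*

## VI. Examples

Table I evaluates (2), Theorem 2, Theorem 3 and (9) for several RM codes.

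**Table I.** Base-two logarithm of the list size for exact ML decoding.

| Code | $(N,K)$ | BEC, bound (2) | BEC, exact | BIAWGN, max-log, exact | BIAWGN, sum |
|---|---|---|---|---|---|
| RM(2,5) | (32,16) | 9 | 5 | 9 | ≥ 12 |
| RM(3,7) | (128,64) | 49 | 22 | 49 | ≥ 58 |
| RM(5,7) | (128,120) | 5 | 4 | 57 | ≥ 106 |
| RM(4,9) | (512,256) | 225 | 93 | 225 | ≥ 246 |

The exact BEC values also hold for every dynamic RM code and every PAC code with the same information set. For the rate-$1/2$ family RM$(r,2r+1)$, Theorem 2 gives
$$\ell_{\rm BEC}=\frac N4-\frac12\binom{2r}{r},$$
whereas (2) gives $N/2-\sqrt{2N}+1$. The earlier exponent is thus asymptotically twice the true one. By Theorem 6, polar codes for BEC$(1/2)$ lower it further to $N/8+o(N)$, and no capacity-achieving sequence of linear codes has a smaller leading term.

The $(128,64)$ design of [8] modifies the information set of RM$(3,7)$. In our indexing, it freezes $\{29,39\}$ and unfreezes $\{0,56\}$. Its information set is not monotone, but $\mathcal A\setminus\{0\}$ is. So (6) gives $\Delta(\mathcal C)<1$, and Theorem 2 again gives $\ell_{\rm BEC}=22$. The improvement reported for this design at practical list sizes leaves its worst case on the BEC unchanged.

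## VII. Conclusion

Over the BEC, the list size for exact ML decoding is a matroid intersection quantity, and it equals $2^\kappa$ for transitive codes and monotone information sets. Over the BIAWGN channel, the mixing factor is exact for static frozen bits and the max-log metric. The sum metric requires nearly exhaustive search whenever $N/d_{\min}$ is small compared with $K$. Two cases remain open: the exact exponent over the binary symmetric channel, and the max-log list size for codes with dynamic frozen bits.

## Appendix: Proof of Lemma 3

The partition used here comes from Montgomery-Smith's analysis of Rademacher sums [17]. Let $p=8q$. Partition the coordinates with $\beta_j\ne0$ into $p$ possibly empty groups. Let $S_\alpha$ be the part of $S$ in group $\alpha$, and let $\sigma_\alpha$ be the Euclidean norm of its coefficients. Choose a partition that maximizes $\sum_\alpha\sigma_\alpha$.

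Consider the nonnegative polynomial
$$\Psi=\prod_{\alpha:\sigma_\alpha>0}\tfrac12(1+S_\alpha/\sigma_\alpha)^2.$$
For independent uniform bits, $\mathbb E[\Psi]=1$ and $\mathbb E[S\Psi]=\sum_\alpha\sigma_\alpha$. Both polynomials have degree at most $2p+1$, which is below the dual distance of $\mathcal V$. The same identities therefore hold for a uniform word of $\mathcal V$, and
$$\max_{x\in\mathcal V}S(x)\ge\sum_\alpha\sigma_\alpha. \tag{11}$$

Let $\sigma=\min_\alpha\sigma_\alpha$. Every group with $\sigma_\alpha^2>2\sigma^2$ is a singleton. Otherwise, move its coefficient of smallest magnitude to a group of norm $\sigma$. Both new squared norms exceed $\sigma^2$, and their total is unchanged. Strict concavity of the square root then contradicts maximality.

Put $S'_\alpha=(\sigma/\sigma_\alpha)S_\alpha$ if $\sigma_\alpha^2>2\sigma^2$, and $S'_\alpha=S_\alpha$ otherwise. In both cases, $S_\alpha-\sigma_\alpha\le S'_\alpha-\sigma$. By (11), the event in the lemma implies that $S'\triangleq\sum_\alpha S'_\alpha$ exceeds $p\sigma$.

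The squared coefficients of $S'$ add up to at most $2p\sigma^2$. If $\sigma=0$, the event is therefore empty. Otherwise, note that any $2q$ coordinates of $X$ are independent and uniform. The Khintchine moment bound gives
$$\mathbb E\big[S'(X)^{2q}\big]\le(2q-1)!!\,(2p\sigma^2)^q\le(4pq\sigma^2)^q.$$
By Markov's inequality, the probability is at most $(4q/p)^q=2^{-q}$. ∎
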